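# Letting Sleeping Experts Lie: Regret Bounds from Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract** In the sleeping experts problem only some of $n$ experts are available in each of $T$ rounds, and the optimal regret against the best ordering is $\Theta(\sqrt{Tn\log n})$. Familiar rules for this problem, from follow-the-awake-leader to Elo ratings, keep one record per expert and touch it only while that expert is awake. We ask what this restriction costs against adversarial payoffs, when record size and computation are unlimited. We show that the cost is a polylogarithmic factor if at most two experts are awake at a time, and exceeds every polylogarithmic factor if three may be. With $O(\log n/\log\log n)$ awake experts it is at least $n^{\Omega(1/\log\log n)}$. The lower bounds come from a reduction that turns any $k$-query locally decodable code into an adversary that wakes $k$ experts per round. For every fixed $k$ we also obtain regret $O(n^{1-c_k}\sqrt T)$ with $c_k>0$. If records may hold only what their experts witnessed, the optimal regret is $n\sqrt T$ up to a factor $\sqrt{\log n}$, already for three awake experts.

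**Keywords** Online algorithms · Sleeping experts · Regret · Locally decodable codes

## 1 Introduction

In the sleeping experts problem, an algorithm is shown a set of awake experts in each round, chooses one, and then sees the payoffs of the awake experts. Kleinberg, Niculescu-Mizil and Sharma (2010) proposed to compare the algorithm with the best ordering of the experts, where an ordering always plays its highest-ranked awake expert. They proved that the optimal regret for adversarial payoffs is $\Theta(\sqrt{Tn\log n})$, and that two awake experts per round suffice for the lower bound.

Their algorithms for stochastic and adversarial payoffs differ in more than running time. The stochastic algorithm, follow-the-awake-leader, keeps a record for each expert, and neither reads nor writes it while the expert sleeps. The adversarial algorithm keeps one weight per ordering and updates all of them in every round. We call algorithms of the first kind *local*. The specialist algorithms of Freund et al. (1997) and the rating system of Elo (1978) are local too. Locality is forced whenever the state resides with the experts, since the memory of a crashed router or an absent player cannot be consulted.

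Can a local algorithm compete with the best ordering at the optimal rate? To isolate the effect of locality, we allow unlimited records and unlimited computation. Experts who are awake together may therefore exchange everything they have seen or heard. News can spread very quickly this way, so one might expect the loss to be at most logarithmic.

Our main result is that this expectation is right for two awake experts and wrong for three. The table gives our bounds on the optimal regret of local algorithms, up to constant factors, for large $n$ and $T\ge n^2$.

| Awake experts per round | Lower bound | Upper bound |
|---|---|---|
| at most $2$ | $\sqrt{Tn}\,\log n$ | $\sqrt{Tn}\,\log^{3/2}n$ |
| at most $k$, for fixed $k\ge3$ | $\sqrt{Tn}\,\exp\Big(\Omega\big(\frac{(\log\log n)^2}{\log\log\log n}\big)\Big)$ | $n^{1-c_k}\sqrt T$ |
| any number | $\sqrt{Tn}\;n^{1/(8\ln\ln n)}$ | $n\sqrt{T\log n}$ |

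The lower bounds rest on one observation. Games played on disjoint sets of experts cannot inform one another, so an adversary can decide all of them with the same coin and surprise the algorithm in each. To repeat this with many coins, it needs, for every outcome of the coins, one ordering that does well in all the games. Such an ordering encodes the coins so that each can be read from many disjoint small sets. A locally decodable code is an encoding of this kind.

We also consider *first-hand* algorithms, whose records hold only what their own experts witnessed. Follow-the-awake-leader is one. For this class we determine the optimal regret up to a factor $\sqrt{\log n}$: it is $n\sqrt T$ as soon as three experts may be awake.

We do not determine the exponent of $n$ for local algorithms when $k\ge3$. By our reduction, any exponent below $2/3$ for $k=3$ would improve on the near-cubic lower bound for three-query codes (Alrabiah et al., 2023). Our upper bounds are information-theoretic, and we make no claim of computational efficiency.

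### 1.1 Terminology and Conventions

The numbers $n$ and $T$ are known. An *input* specifies, for each round $t\le T$, a nonempty awake set $A_t\subseteq[n]$ and payoffs $r(t)=(r_i(t))_{i\in A_t}$ in $[0,1]$. The algorithm sees $A_t$, chooses $a(t)\in A_t$, and then sees $r(t)$. For an ordering $\sigma$, let $\sigma(A)$ be the highest-ranked member of $A$. The regret is

$$\mathbb E\Big[\max_\sigma\sum_t r_{\sigma(A_t)}(t)-\sum_t r_{a(t)}(t)\Big].$$

Round $s$ *touches* round $t$ if $s<t$ and $A_s\cap A_t\neq\emptyset$. It *precedes* round $t$ if a chain of touching rounds leads from $s$ to $t$. The *view* $V_t$ consists of $t$, $A_t$, and the triples $(s,A_s,r(s))$ for all $s$ that precede $t$. If $s$ precedes $t$, then $V_t$ determines $V_s$ and $r(s)$.

**Definition 1** An algorithm is *local* if the distribution of $a(t)$ is a function of $V_t$. It is *first-hand* if this function uses only $t$, $A_t$ and the rounds that touch $t$.

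Suppose an algorithm reads and rewrites only the records of awake experts, and may also use the round number and a shared random string. By induction on $t$, it is local. Conversely, every local algorithm can be run in this way, by writing $(V_t,r(t))$ into all awake records.

Our lower bounds use oblivious adversaries with payoffs in $\{0,1\}$. They hold even if the algorithm is also told all earlier awake sets. Our upper bounds hold on every input, with choice distributions determined by the input, so they hold against adaptive adversaries too.

For a vector $x$ and a set $C$ of coordinates, we write $x_C=\prod_{v\in C}x_v$.

### 1.2 Related Work

*Sleeping experts.* Earlier work on restricted algorithms for the ordering benchmark has focused on running time. Kleinberg et al. (2010) proved hardness for algorithms that sample an ordering before seeing the awake set. Kanade and Steinke (2014) reduced agnostic learning of disjunctions to the general problem, and our encoding of bits by orderings is in the spirit of theirs. For two awake experts, Hazan, Kale and Shalev-Shwartz (2012) gave an efficient algorithm with regret $O(\sqrt{Tn\log^3n})$, which updates a global matrix in every round. We borrow their dyadic decomposition of comparisons. In the "online local learning" of Christiano (2014), locality refers to the payoffs and does not restrict the algorithm. We know of no earlier lower bound for local algorithms beyond the one that holds for all algorithms.

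*Delayed and distributed prediction.* Our precedence relation is Lamport's (1978) happened-before order. Reusing a coin until the algorithm hears of it is the standard argument for delayed feedback (Weinberger & Ordentlich, 2002). Kanade, Liu and Radunović (2012) study expert advice under a communication budget. In our setting communication is free, and the adversary cannot choose the delays separately from the games, because the awake sets determine both.

*Locally decodable codes.* These codes were defined by Katz and Trevisan (2000). Binary two-query codes need exponential length (Kerenidis & de Wolf, 2004), whereas three-query codes do not (Yekhanin, 2008; Efremenko, 2012). Closest to our reduction are Briët, Naor and Regev (2012), who used such codes to show that certain tensor products have no finite cotype, and Briët, Dvir and Gopi (2017), who related them to failures of concentration for smooth functions.

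*Matrix concentration.* Our upper bounds use the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel (2017). Garg et al. (2018) used a version of it to prove concentration for dependent matrices sampled along an expander walk.

## 2 First-Hand Algorithms

We begin with the smaller class, where the bounds nearly match. The adversary built here is used again in Section 3.

### 2.1 Upper Bound (Algorithm: Host-Hedge)

Call the lowest-numbered awake expert the *host* of the round. In Host-Hedge, each expert runs its own copy of Hedge over the $n!$ orderings, on the rounds that it hosts. This algorithm is first-hand.

**Theorem 2** *Host-Hedge has regret at most $n\sqrt{T\ln n}$.*

*Proof* With learning rate $\eta$, a host of $T_i$ rounds has regret at most $\ln(n!)/\eta+\eta T_i/8$ on those rounds (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). The total is at most $n^2\ln n/\eta+\eta T/8$. Optimize $\eta$. □

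### 2.2 Lower Bound

**Theorem 3** *For large $n$ and $T\ge n^2$, every first-hand algorithm has regret $\Omega(n\sqrt T)$ on some input with three awake experts per round.*

We prove two lemmas. The first converts parities into games, and the second supplies the parities.

Let $C_1,\dots,C_K$ be subsets of $[N]$. For first-hand algorithms, say that $g'$ is *visible* from $g$ if $g'<g$ and $C_{g'}\cap C_g\ne\emptyset$. For local algorithms, use the transitive closure of this relation.

**Lemma 4** *Let $k\ge2$, $n\ge2N$ and $T\ge K$, and let every $C_g$ have size $k$. Let $(x,s)$ be a random element of $\{\pm1\}^N\times\{\pm1\}^K$ such that, for every $g$,*

1. *$\mathbb E[s_g\,x_{C_g}]\ge\varepsilon>0$;*
2. *$s_g$ is uniform and independent of the family $(s_{g'}:g'\text{ visible from }g)$.*

*Then every algorithm of the corresponding class has regret at least $\frac13\varepsilon2^{-k}\sqrt{KT}$ on some input with $k$ awake experts per round.*

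*Proof* We construct a random input. Let $B$ be the largest odd integer not exceeding $T/K$, so that $B\ge T/(3K)$. The input consists of $K$ consecutive games of $B$ rounds each, followed by rounds in which all payoffs are zero. The experts are the pairs $(v,e)\in[N]\times\{\pm1\}$.

For game $g$, draw uniform signs $(e_v)_{v\in C_g}$. Draw also $\omega\in\{\pm1\}^B$ uniformly among the sequences with positive sum. All these draws are independent of one another and of $(x,s)$. The awake set throughout the game is $\{(v,e_v):v\in C_g\}$. Its *leader* is the member with the smallest $v$, say $v_1$. In round $b$ of the game, put

$$y=s_g\,\omega_b\prod_{v\in C_g}e_v .$$

The leader receives $(1+y)/2$, and every other awake expert receives $(1-y)/2$.

During game $g$, the algorithm can use payoffs only from visible games and from earlier rounds of game $g$. By condition 2, the sequence $s_g\omega$ is uniform on $\{\pm1\}^B$ and independent of all awake sets and all payoffs in visible games. The algorithm therefore earns $1/2$ per round in expectation.

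Now consider the ordering that lists the experts $(v,-x_v)$ by increasing $v$, and then the experts $(v,x_v)$ by increasing $v$. Let $I$ indicate that it selects the leader. Then

$$I=\mathbf 1\{e_{v_1}=-x_{v_1}\}+\mathbf 1\{e_v=x_v\text{ for all }v\in C_g\},$$

and its payoff is $\frac12+y(I-\frac12)$. Since $k\ge2$, the first indicator is uncorrelated with $\prod_v e_v$. Averaging the payoff over the signs $e_v$ therefore gives $\frac12+2^{-k}\omega_b\,s_gx_{C_g}$.

A sum $Z$ of $B$ uniform signs has $\mathbb EZ^2=B$ and $\mathbb EZ^4\le3B^2$. By Hölder's inequality,

$$\mathbb E\sum_b\omega_b=\mathbb E|Z|\ge\sqrt{B/3}. \tag{1}$$

The expected regret is thus at least $\varepsilon2^{-k}K\sqrt{B/3}\ge\frac13\varepsilon2^{-k}\sqrt{KT}$. □

**Lemma 5** *For large $N$ there is a family of $\Omega(N^2)$ triples in $[N]$, at most $N^2$ in number, in which no triple's incidence vector is spanned over $\mathbb F_2$ by those of the other triples that meet it.*

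*Proof* Draw $M=\lfloor N(N-1)/54\rfloor$ independent uniform triples, and put $\rho=18M/(N(N-1))\le1/3$. Fix one of them, $C$. Form a multigraph on $[N]\setminus C$ with an edge $C'\setminus C$ for each drawn $C'$ that meets $C$ in exactly one point. Call $C$ *good* if this multigraph is a forest and no other drawn triple meets $C$ in two or more points.

The second requirement fails with probability at most $\rho$. One draw produces a given edge with probability $3/\binom N3$. So the expected number of cycles of length $l\ge2$ is at most $\big(3M(N-3)/\binom N3\big)^l\le\rho^l$. Hence $C$ is good with probability at least $1-\rho/(1-\rho)\ge1/2$. Take an outcome with at least $M/2$ good triples, and keep only these.

A nonempty set of edges in a forest has a vertex of degree one. So a nonempty sum of other triples meeting a good $C$ has a nonzero coordinate outside $C$, and cannot equal $C$. □

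*Proof of Theorem 3* Let $N=\lfloor n/2\rfloor$ and take the triples of Lemma 5. Let $x$ be uniform and $s_g=x_{C_g}$. Condition 1 of Lemma 4 holds with $\varepsilon=1$. Condition 2 holds because a parity of uniform bits is independent of any family of parities that does not span it. □

## 3 Local Algorithms

The adversary of Theorem 3 fails against local algorithms, because the experts can pool their parities and solve for $x$. We now need parities that remain unpredictable after such pooling.

### 3.1 Lower Bounds

#### 3.1.1 Three or More Awake Experts

We use the standard normal form of a locally decodable code.

**Definition 6** A *$(k,\delta,\varepsilon)$-code* is a map $x:\{\pm1\}^R\to\{\pm1\}^N$ together with families $H_1,\dots,H_R$. Each $H_\tau$ consists of at least $\delta N$ pairwise disjoint $k$-subsets of $[N]$, and every $C\in H_\tau$ satisfies $\mathbb E[u_\tau\,x(u)_C]\ge\varepsilon$ for a uniform message $u$.

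**Theorem 7** *Suppose that a $(k,\delta,\varepsilon)$-code with $k\ge2$ maps $R$ bits to $N$ bits. For $n\ge2N$ and $T\ge Rn$, every local algorithm has regret at least*

$$\frac{\varepsilon\,2^{-k}}6\sqrt{\delta R}\cdot\sqrt{Tn}$$

*on some input with $k$ awake experts per round.*

*Proof* Let $x$ consist of $\lfloor n/2N\rfloor\ge n/(4N)$ copies of the codeword of a uniform message $u$. List the sets $C_g$ in $R$ phases. Phase $\tau$ contains the members of $H_\tau$ in every copy, each with $s_g=u_\tau$. The total number $K$ of sets satisfies $\delta Rn/4\le K\le Rn$.

The sets within a phase are disjoint, and an increasing chain between two indices of a phase stays inside that phase. So only earlier phases are visible from phase $\tau$. Their signs are $u_1,\dots,u_{\tau-1}$, which are independent of $u_\tau$. Lemma 4 now gives the bound. □

**Theorem 8** *There is a constant $c>0$ such that, for large $n$ and $T\ge n^2$, every local algorithm has regret at least*

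$$\sqrt{Tn}\,\exp\Big(c\,\frac{(\ln\ln n)^2}{\ln\ln\ln n}\Big)$$

*on some input with three awake experts per round.*

*Proof* We use two published results. First, Efremenko (2012, Section 4) encodes $R$ bits by a binary word of length $\exp(\exp(O(\sqrt{\ln R\ln\ln R})))$. Any message bit can be recovered from three queries with constant advantage, even after a constant fraction of the word is corrupted. Second, any such code yields a $(3,\delta,\varepsilon)$-code with constants $\delta,\varepsilon>0$, the same $R$, and length larger by a constant factor (Yekhanin, 2012; Alrabiah et al., 2023, Fact 2.4).

Take $R=\lfloor\exp(c'(\ln\ln n)^2/\ln\ln\ln n)\rfloor$. Then $\ln R\ln\ln R=(2c'+o(1))(\ln\ln n)^2$. For a small enough constant $c'$, we have $2N\le n$ and $R\le n$. Apply Theorem 7. □

With more awake experts, Reed–Muller codes give a larger separation. The degree must be chosen so that $\sqrt R$ outgrows the loss of $2^{-k}$.

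**Theorem 9** *For large $n$ and $T\ge n^2$, every local algorithm has regret at least $n^{1/(8\ln\ln n)}\sqrt{Tn}$ on some input with $O(\log n/\log\log n)$ awake experts per round.*

*Proof* Let $k=d+1$ and $m=3d$. Let $\mathbb F$ be the field of characteristic two with $k<|\mathbb F|\le2k$. The polynomial functions on $\mathbb F^m$ of degree at most $d$ form a space of dimension $R=\binom{4d}d$. Choose $R$ points whose evaluation functionals form a basis of the dual space. For a message $u$ indexed by these points, let $f$ be the polynomial with $f(\tau)\in\{0,1\}$ and $u_\tau=(-1)^{f(\tau)}$ at each chosen point $\tau$.

Fix distinct nonzero $\alpha_1,\dots,\alpha_k\in\mathbb F$. By interpolation there are $\lambda_j$ such that $q(0)=\sum_j\lambda_jq(\alpha_j)$ for every univariate $q$ of degree at most $d$. Fix an additive map $\phi:\mathbb F\to\mathbb F_2$ with $\phi(1)=1$, and define the codeword by

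$$x_{(j,p)}=(-1)^{\phi(\lambda_jf(p))},\qquad j\in[k],\ p\in\mathbb F^m .$$

For each chosen $\tau$, the sets $\{(j,\tau+\alpha_jw):j\in[k]\}$ with $w\in\mathbb F^m$ partition the coordinates. The product of $x$ over each of them is $(-1)^{\phi(f(\tau))}=u_\tau$. We thus have a $(k,1/k,1)$-code with $N=k|\mathbb F|^{3d}$.

Take the largest $d$ with $2N\le n$. Then $R\le n$ and $3d=(1+o(1))\ln n/\ln\ln n$. Since $R\ge(256/27)^d/(4d+1)$, the coefficient of $\sqrt{Tn}$ in Theorem 7 is $\Omega\big((4/3)^{3d/2}/d\big)$. Finally, $\frac12\ln\frac43>\frac18$. □

*Remarks.* Theorem 7 accepts any code. In particular, the shorter binary three-query codes reported in arXiv:2612.15483 can be substituted into the proof of Theorem 8.

In the other direction, a local algorithm with regret $O(n^\gamma\sqrt T)$ for $k$ awake experts forces $R=O(N^{2\gamma-1})$ for all codes with constant $k,\delta,\varepsilon$. Regret $n^{1/2+o(1)}\sqrt T$ would therefore imply that $k$-query codes have superpolynomial length.

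With $k$ awake experts, Exp4 over the orderings has regret $O(\sqrt{Tkn\log n})$ against oblivious adversaries, using bandit feedback alone (Auer et al., 2002). So in the settings of Theorems 8 and 9, locality costs more than hiding the payoffs of all unchosen experts.

#### 3.1.2 Two Awake Experts

Two-query codes have $R=O(\log N)$, so Theorem 7 alone only recovers the unrestricted lower bound. We gain a further factor by using a Hadamard-type code at every level of a sorting process. The use of sorting follows Kleinberg et al. (2010, Theorem 15).

**Theorem 10** *For large $n$ and $T\ge n^2$, every local algorithm has regret $\Omega(\sqrt{Tn}\,\log n)$ on some input with two awake experts per round.*

*Proof* Use $3^m$ experts, where $m=\lfloor\log_3n\rfloor$. There will be $K=3^{m-1}m(m+1)/2$ games, with $B$ and $\omega$ as in Lemma 4. The adversary keeps an ordered partition of the experts into blocks, starting with a single block.

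In stage $l=m,m-1,\dots,1$, every block has size $3^l$ and is identified with $\mathbb F_3^l$. Draw a fresh uniform $u\in\{\pm1\}^l$. The stage has $l$ phases. In phase $\tau$, every line parallel to the basis vector $\mathbf e_\tau$, in every block, plays one game. The players are $v$ and $v+\mathbf e_\tau$, where $v$ is uniform on the line. In round $b$ they receive $(1+u_\tau\omega_b)/2$ and $(1-u_\tau\omega_b)/2$ respectively. After the stage, each block is replaced by its three parts on which $\langle u,v\rangle=0,1,2$, in that order.

The games of a phase are disjoint, and the awake sets so far are independent of $u$. As in Lemma 4, the algorithm earns $1/2$ per round in expectation.

The last stage leaves an ordering. Given $u$, the value $\langle u,v\rangle$ is uniform in $\mathbb F_3$, and $\langle u,v+\mathbf e_\tau\rangle=\langle u,v\rangle+u_\tau$. So the ordering ranks $v$ above $v+\mathbf e_\tau$ with probability $\frac12+\frac{u_\tau}6$, and it earns $\frac12+\frac{\omega_b}6$ on average. By (1), the regret is at least $\frac K6\sqrt{B/3}\ge\sqrt{KT}/18$. □

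### 3.2 Upper Bounds

**Theorem 11** *If at most two experts are awake per round, some local algorithm has regret $O(\sqrt{Tn\log^3n})$. For every fixed $k$ there is $c_k>0$ such that, if at most $k$ experts are awake per round, some local algorithm has regret $O(n^{1-c_k}\sqrt T)$.*

Implicit constants in this subsection may depend on $k$. We first reduce the theorem to a concentration inequality. Fix a distribution on inputs with payoffs in $\{0,1\}$. Call a sequence $(g_t)$ *predictable* if each $g_t$ is a function of $V_t$.

**Definition 12** A *$k$-array* has $N$ variables, each owned by a fixed expert, and two sequences:

- a predictable sequence of sets $J_t$, each either empty or consisting of $k$ variables whose owners lie in $A_t$;
- numbers $\xi_t\in[-1,1]$, each a function of $(V_t,r(t))$, with $\mathbb E[\xi_t\mid V_t]=0$ and with $\xi_t=0$ when $J_t$ is empty.

Its *value* is $\mathbb E\max_{x\in\{\pm1\}^N}\sum_t\xi_t\,x_{J_t}$. Let $\Phi_k(N)$ be the supremum of the value over input distributions and $k$-arrays.

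The $\xi_t$ need not be martingale differences, because rounds outside the view may determine them. They do so in Theorem 7.

Theorem 11 follows from the next two lemmas, with logarithmic factors absorbed by reducing the constant in the exponent.

**Lemma 13** *Let $L=\lceil\log_2n\rceil$. If at most $k$ experts are awake per round, some local algorithm has regret at most $\sum_{j=2}^k jL^{j-1}\Phi_j(jn)$.*

**Lemma 14** *We have $\Phi_2(N)\le\sqrt{TN\ln N}$. For each $k\ge2$ there is $\gamma_k\in(0,1/3]$ with $\Phi_k(N)=O(N^{1-\gamma_k}\sqrt T)$.*

*Proof of Lemma 13* It suffices to treat payoffs in $\{0,1\}$. For general payoffs, round each one independently and without bias, and average the choice distributions over the rounding. The algorithm's expected payoff is unchanged, and the expected benchmark can only increase.

There are now finitely many inputs. A local algorithm is a point in a product of simplices, one per view, and its regret on each input is affine in that point. By the minimax theorem, it suffices to bound the regret for each known input distribution (compare Abernethy et al., 2009).

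Put $\mu_i(t)=\mathbb E[r_i(t)\mid V_t]$ and play an awake expert that maximizes it. This rule is local, and its regret is at most

$$\mathbb E\max_\sigma\sum_t\sum_{i\in A_t}\big(r_i(t)-\mu_i(t)\big)\mathbf 1\{\sigma(A_t)=i\}. \tag{2}$$

Rounds with one awake expert contribute zero.

Given $\sigma$, write the ranks as $L$-bit strings, smallest on top. Draw a uniform $\ell\in[L]$ and an independent uniform sign for each string of length $\ell-1$. Let $\epsilon_i$ be the sign of the first $\ell-1$ bits of the rank of $i$. Set $(p_i,q_i)=(\epsilon_i,0)$ if bit $\ell$ of that rank is $0$, and $(p_i,q_i)=(0,\epsilon_i)$ otherwise. Then

$$\mathbf 1\{i\text{ is ranked above }i'\}=L\,\mathbb E[p_iq_{i'}].$$

Fix $j\ge2$ and $m\le j$, and multiply $j-1$ independent copies of this identity. We obtain a random $x\in[-1,1]^{[n]\times[j]}$ such that, for every $A=\{i_1<\dots<i_j\}$,

$$\mathbf 1\{\sigma(A)=i_m\}=L^{j-1}\,\mathbb E\prod_{l=1}^jx_{(i_l,l)} .$$

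On rounds with $A_t=\{i_1<\dots<i_j\}$, put $J_t=\{(i_l,l):l\le j\}$ and $\xi_t=r_{i_m}(t)-\mu_{i_m}(t)$. Leave the other rounds empty. This is a $j$-array on $jn$ variables. A multilinear function on a cube is maximized at a vertex, so these terms contribute at most $L^{j-1}\Phi_j(jn)$ to (2). Sum over $j$ and $m$. □

To prove Lemma 14, we first show that the usual trace bound for matrix martingales survives when we condition only on the view.

**Lemma 15** *Let each of $N$ coordinates be owned by a fixed expert. Let $H_t$ be a real symmetric $N\times N$ matrix, determined by $(V_t,r(t))$, that vanishes in every row and column owned by a sleeping expert. If $\mathbb E[e^{H_t}\mid V_t]\preceq I$ for all $t$, then $\mathbb E\operatorname{tr}\exp(\sum_tH_t)\le N$.*

*Proof* For real $\theta$, let $P_0=I$ and $P_t=\exp((1+\mathrm i\theta)H_t/2)\,P_{t-1}$. Round $t$ changes only the rows owned by awake experts, and the new rows are combinations of those rows. By induction, the rows of $P_{t-1}$ owned by $A_t$ are functions of $V_t$. In the Frobenius norm,

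$$\|P_t\|^2-\|P_{t-1}\|^2=\operatorname{tr}\big(P_{t-1}^*(e^{H_t}-I)P_{t-1}\big).$$

The right side involves only those rows, so its expectation given $V_t$ is nonpositive. Hence $\mathbb E\|P_T(\theta)\|^2\le N$ for every $\theta$.

Sutter et al. (2017, Corollary 3.3) prove that, for any Hermitian matrices $G_t$,

$$\ln\Big\|\exp\sum_tG_t\Big\|\le\int\ln\Big\|\prod_t\exp\big((1+\mathrm i\theta)G_t\big)\Big\|\,\beta(\theta)\,d\theta,$$

where $\beta(\theta)=\frac\pi2(1+\cosh\pi\theta)^{-1}$ is a probability density. With $G_t=H_t/2$ and Jensen's inequality, this gives $\operatorname{tr}\exp(\sum_tH_t)\le\int\|P_T(\theta)\|^2\beta(\theta)\,d\theta$. Take expectations. □

Hoeffding's lemma gives $\mathbb E[e^{\lambda\xi_t}\mid V_t]\le e^{\lambda^2/2}$. So if $(\lambda_t)$ is predictable and vanishes whenever some fixed expert sleeps, the case $N=1$ of Lemma 15 yields

$$\mathbb E\exp\sum_t\big(\lambda_t\xi_t-\lambda_t^2/2\big)\le1. \tag{3}$$

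**Lemma 16** *In an array, assign each round with $J_t\neq\emptyset$ predictably to a variable of $J_t$, and suppose that at most $m$ variables ever receive a round. Let $\mathcal G$ be a finite family of predictable sequences, and let $\eta>0$. There is a random $\Lambda$ with $\mathbb E\Lambda\le\ln(1+N|\mathcal G|)$ such that*

$$\sum_t\xi_tg_t\le\frac\eta2\sum_tg_t^2+\frac{m\Lambda}\eta\qquad\text{for all }g\in\mathcal G.$$

*In particular, if always $|g_t|\le1$, then $\mathbb E\max_g\sum_t\xi_tg_t\le\sqrt{2mT\ln(1+N|\mathcal G|)}$.*

*Proof* Let $Y_{v,g}$ be the sum of $\eta g_t\xi_t-\eta^2g_t^2/2$ over the rounds assigned to $v$. Put $\Lambda=\ln(1+\sum_{v,g}e^{Y_{v,g}})\ge0$. Its expectation is bounded by (3) and Jensen's inequality. Add the inequalities $Y_{v,g}\le\Lambda$ over the variables that receive a round. For the last claim, optimize $\eta$. □

Applied to all $2^N$ sequences $x_{J_t}$, Lemma 16 gives $O(N\sqrt T)$. The next lemma improves on this when no variable or pair occurs too often. It replaces each variable by a predictable estimate computed from a small sample of $x$, which leaves far fewer sequences to consider. The sampling idea comes from Arora, Karger and Karpinski (1995) and from the bound of Katz and Trevisan (2000).

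**Lemma 17** *Let $0<b\le1/(2k+12)$, $a=(k+5)b$ and $T\ge N^{1+a}$. Put $D=\lceil TN^{b-1}\rceil$ and $d=\lceil TN^{-1-a}\rceil$. Suppose that in a $k$-array every variable lies in at most $D$ of the sets $J_t$, and every pair of variables lies in at most $d$ of them. Then the value is $O(N^{1-b/2}\sqrt{T\ln N})$.*

*Proof* Ignore the empty rounds, and list $J_t$ in increasing order as $v_{t,1},\dots,v_{t,k}$. Let $p=N^{-b}$ and $h=N^{-b}\sqrt T$. Define $\psi$ by $\psi(0)=0$ and $\psi'(f)=\max\{-1,\min\{1,f/h\}\}$. Then

$$|f|\le\psi(f)+\frac h2,\qquad\psi(f+\Delta)\le\psi(f)+\psi'(f)\Delta+\frac{\Delta^2}{2h}. \tag{4}$$

A *sample* is a vector in $\{0,\pm1\}^N$ with at most $3pN$ nonzero entries. Given samples $z^1,\dots,z^k$, define recursively, for $j=1,\dots,k$ and $x\in\mathbb R^N$,

$$g_{t,j}(x)=\prod_{l<j}y_{t,l}\prod_{l>j}x_{v_{t,l}},\qquad F_{t,j}(x)=\sum_{s<t:\ v_{s,j}=v_{t,j}}\xi_s\,g_{s,j}(x),\qquad y_{t,j}=\psi'\big(F_{t,j}(z^j/p)\big).$$

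For fixed $x$ and fixed samples, all three are predictable, because an earlier round that shares a variable with round $t$ precedes it. For $0\le j\le k$, let

$$M_j=\max\ \sum_t\xi_t\prod_{l\le j}y_{t,l}\prod_{l>j}x_{v_{t,l}},$$

where the maximum is over $x\in\{\pm1\}^N$ and samples $z^1,\dots,z^j$.

The value of the array is $\mathbb EM_0$. The sum in $M_k$ depends only on the samples, and there are at most $(2N+1)^{3pNk}$ choices of them. Lemma 16 with $m=N$ gives $\mathbb EM_k=O(N^{1-b/2}\sqrt{T\ln N})$. It remains to prove, for each $j$, that

$$\mathbb EM_{j-1}\le\mathbb EM_j+O(N^{1-b}\sqrt T). \tag{5}$$

Fix $j$ and drop it from $g$ and $F$.

*Replacing one variable.* Fix the input, a sign vector $x$, and $z^1,\dots,z^{j-1}$. Group the rounds by $v_{t,j}$ and telescope (4) within each group. This gives

$$\sum_t\xi_tg_t(x)\,x_{v_{t,j}}\le\frac{Nh}2+\frac T{2h}+\sum_t\xi_tg_t(x)\,\psi'(F_t(x)).$$

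For any sample $z^j$, the last sum is at most $M_j+\sum_t\xi_t\zeta_t$, where

$$\zeta_t=g_t(x)\big(\psi'(F_t(x))-y_{t,j}\big),\qquad|\zeta_t|\le|F_t(x)-F_t(z^j/p)|/h .$$

As $x,z^1,\dots,z^j$ vary, $\zeta$ ranges over $e^{O(N)}$ predictable sequences. By Lemma 16, all of them satisfy $\sum_t\xi_t\zeta_t\le\frac\eta2\sum_t\zeta_t^2+N\Lambda/\eta$, where $\mathbb E\Lambda=O(N)$. We may therefore choose $z^j$ after seeing the input.

*Choosing the sample.* Let $I_s=\{v_{s,l}:l>j\}$. For a variable $v$, an integer $0\le i<D$ and a nonempty set $S$ of variables, consider the first $i$ rounds $s$ with $v_{s,j}=v$, or all such rounds if there are fewer. Let $G_{v,i,S}$ be the sum of $\xi_sg_s(x)$ over those among them with $S\subseteq I_s$. Put

$$\Gamma=\sum_v\sum_{i<D}\ \max_{x,z^1,\dots,z^{j-1}}\ \sum_{S\ne\emptyset}G_{v,i,S}^2 .$$

Let $z_w=x_wX_w$, where the $X_w$ are independent Bernoulli variables of mean $p$. If $t$ is the $(i+1)$-st round with $v_{t,j}=v$, then

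$$F_t(z/p)-F_t(x)=\sum_{S\ne\emptyset}G_{v,i,S}\prod_{w\in S}(X_w/p-1).$$

The products are orthogonal, and those that occur have variance at most $p^{-k}$. So the squared differences, summed over $t$, have expectation at most $p^{-k}\Gamma$. Apply Markov's inequality to this sum and to the support size of $z$. It follows that some sample $z^j$ has $\sum_t\zeta_t^2\le3p^{-k}h^{-2}\Gamma$. We conclude that

$$M_{j-1}\le M_j+\frac{Nh}2+\frac T{2h}+\frac{3\eta\,\Gamma}{2p^kh^2}+\frac{N\Lambda}\eta. \tag{6}$$

*Bounding $\Gamma$.* Fix $v,i,x$ and $z^1,\dots,z^{j-1}$, and let the input be random again. Write $G_S=G_{v,i,S}$, and let $n_S$ be the number of terms in this sum. Then $n_S\le d$, because $S\cup\{v\}$ contains a pair, and $\sum_Sn_S\le2^kD$.

For fixed reals $\theta_S$, apply (3) with $\lambda_s=g_s(x)\sum_{\emptyset\neq S\subseteq I_s}\theta_S$ on the rounds in question, and $\lambda_s=0$ elsewhere. Since $\lambda_s^2\le2^k\sum_{\emptyset\ne S\subseteq I_s}\theta_S^2$,

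$$\mathbb E\exp\sum_S\big(\theta_SG_S-2^{k-1}n_S\theta_S^2\big)\le1 .$$

Average over independent centered Gaussians $\theta_S$ of variance $1/(2^kd)$. The factor for $S$ becomes

$$\Big(1+\frac{n_S}d\Big)^{-1/2}\exp\frac{G_S^2}{2^{k+1}(d+n_S)}\ \ge\ \exp\Big(\frac{G_S^2}{2^{k+2}d}-\frac{n_S}{2d}\Big).$$

Hence $\mathbb E\exp\big(\sum_SG_S^2/(2^{k+2}d)\big)\le\exp(2^{k-1}D/d)$. By Jensen's inequality, the maximum of $\sum_SG_S^2$ over the $e^{O(N)}$ choices of $x$ and samples has expectation $O(dN+D)=O(TN^{-a})$.

There are $ND\le2TN^b$ pairs $(v,i)$, so $\mathbb E\Gamma=O(T^2N^{b-a})$. By the choice of $a$, we get $p^{-k}h^{-2}\,\mathbb E\Gamma=O(TN^{-2b})$. Taking $\eta=N^{1+b}/\sqrt T$ in (6) proves (5). □

*Proof of Lemma 14* Let $k=2$, and write $E_{uv}$ for the matrix units. When $J_t=\{u,v\}$, put

$$H_t=\eta\xi_t(E_{uv}+E_{vu})-\tfrac{\eta^2}2(E_{uu}+E_{vv}),$$

and otherwise put $H_t=0$. On the coordinates $u,v$, this matrix has predictable eigenvectors and eigenvalues $\pm\eta\xi_t-\eta^2/2$. So $\mathbb E[e^{H_t}\mid V_t]\preceq I$, and Lemma 15 gives $\mathbb E\lambda_{\max}(\sum_tH_t)\le\ln N$. Every sign vector $x$ satisfies

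$$2\eta\sum_t\xi_tx_{J_t}-\eta^2T\le x^\top\Big(\sum_tH_t\Big)x\le N\lambda_{\max}\Big(\sum_tH_t\Big).$$

Taking $\eta=\sqrt{N\ln N/T}$ proves the first claim, and we may take $\gamma_2=1/3$.

For $k\ge3$ we use induction. Let $\gamma=\gamma_{k-1}$ and $b=\gamma/(2k+12)$, and define $a,D,d$ as in Lemma 17. Note that $a+b=\gamma/2$. If $T<N^{1+a}$, the value is at most $T\le N^{3/4}\sqrt T$, so assume otherwise.

We split the nonempty rounds into three classes, treating frequent pairs as in Alrabiah et al. (2023). The class of a round is predictable, so each class is itself a $k$-array.

1. *Some variable of $J_t$ has occurred in at least $D$ earlier rounds.* Assign the round to the first such variable. At most $kT/D\le kN^{1-b}$ variables receive a round. Lemma 16, applied to the $2^N$ sequences $x_{J_t}$, bounds the value by $O(N^{1-b/2}\sqrt T)$.

2. *The round is not in class 1, but some pair in $J_t$ has occurred in at least $d$ earlier rounds.* Take the first such pair $u<v$. List the partners of $u$ in the order in which their joint count with $u$ reached $d$, breaking ties by index. Say $v$ is the $i$-th. Then $i\le kD/d$. Replace $u,v$ in $J_t$ by a new variable $(u,i)$, owned by the owner of $u$. The replacement is predictable. On each input, $(u,i)$ stands for only one pair, so it can be given the value $x_ux_v$. We obtain a $(k-1)$-array of no smaller value on $O(N^{1+\gamma/2})$ variables. By induction, its value is $O(N^{1-\gamma/2}\sqrt T)$.

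3. *All other rounds.* These satisfy the hypotheses of Lemma 17.

Adding the three bounds proves the lemma with $\gamma_k=b/3$. □

## 4 Conclusions

An algorithm that leaves sleeping experts untouched can come within a polylogarithmic factor of the optimal regret when two experts are awake, and cannot when three are. The obstruction is the existence of short locally decodable codes, and it is unaffected by memory or running time. Exchanging information still helps: for every fixed $k\ge3$, local algorithms improve on first-hand ones by a power of $n$.

The main open question is whether locality costs a fixed power of $n$. For a fixed $k\ge3$, a negative answer would rule out $k$-query codes of polynomial length. A positive answer might be easier than constructing such codes, since Lemma 4 asks only that each parity be unpredictable from the parities visible to it. For two awake experts, a gap of $\sqrt{\log n}$ remains between Theorems 10 and 11.
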